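# POINTWISE PSEUDOINVEXITY AND HIDDEN STAR-CONVEXITY FOR REGULAR SCALAR AND COOPERATIVE VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duality theorems for nonconvex variational problems usually assume pseudoinvexity with respect to a kernel that is evaluated point by point. We prove that this assumption is also necessary for a class of Dirichlet problems in any number of independent variables. The integrand is smooth, uniformly convex and of quadratic growth in the gradient. The unknown is scalar or strictly cooperative, and it ranges over an order interval exhausted by continuous families of strict sub- and supersolutions. For these problems, weak Mond–Weir duality holds if and only if the functional is pseudoinvex with a kernel depending only on $t$ and $u(t)$. If the data are analytic or some critical point is nondegenerate, then the critical point is unique if and only if the functional becomes star-convex after a smooth pointwise change of the unknown. Uniqueness is also characterized in the presence of support functions of boxes. Examples show that the cooperativity and the additional hypothesis cannot be omitted, and that star-convexity cannot be improved to convexity.

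**Mathematics Subject Classification.** 49N15, 90C26, 90C32, 35J20.

**Keywords.** Variational problems, pseudoinvexity, hidden convexity, support functions, uniqueness.

## 1. Introduction

A duality theorem for a variational problem turns the Euler–Lagrange equation into a bound on the global minimum. Mond and Hanson [22] obtained such theorems under convexity. After Hanson [16] and Craven [7] introduced invex functions, Mond *et al.* [21] carried the notion over to integral functionals, and Kim and Lee [17] used pseudoinvexity for symmetric dual pairs. Recently, Dhingra *et al.* [11] proved duality theorems for multiobjective fractional variational problems with support functions, assuming higher-order pseudoinvexity of a weighted parametric functional. In these works a kernel $\eta$, placed under the integral sign, takes the role of the difference $x-u$. In the examples of [11], the state is scalar and the kernels involve only the values of the curves at time $t$. This raises the question of which problems admit such a kernel.

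In mathematical programming, Craven and Glover [8] and Ben-Israel and Mond [4] showed that a function is invex exactly when all its stationary points are global minimizers. Arana-Jiménez *et al.* [2] gave a characterization of this type for variational problems. Arguments of this kind choose the kernel separately for each pair of curves, so its value at $t$ may depend on the entire curves. A pointwise kernel is a much stronger requirement, since one function of finitely many variables must serve all curves at once.

A parallel question arises for elliptic equations. Benguria *et al.* [3] and Díaz and Saá [12] proved uniqueness for nonconvex energies that become convex under a substitution such as $v=u^2$; see also Brezis and Oswald [6]. Reichel [25] derived uniqueness from a family of point transformations that strictly lowers the energy. Bonheure *et al.* [5] derived it from convexity along suitable paths. All these criteria are sufficient conditions, and the substitution has to be found anew for each equation.

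We prove a converse for the scalar and cooperative problems described by (H1)–(H3) below. If every critical point is a minimizer, then a pointwise kernel without derivatives exists (Theorem 3.3). For analytic data, or in the presence of a nondegenerate critical point, uniqueness is equivalent to the existence of a smooth substitution $v_i=T_i(t,u_i)$ after which the functional $\widetilde J$ is minimal at $0$ and satisfies
$$\widetilde J(\theta v)\le\theta\widetilde J(v)+(1-\theta)\widetilde J(0),\qquad 0\le\theta\le1$$
(Theorem 3.4). Within this class, therefore, every uniqueness theorem has a proof by hidden star-convexity. To our knowledge these converses are new even for the equation $-\Delta u=f(t,u)$.

The proofs use the sweeping principle [20], the degree on order intervals and the three-solution argument of Amann [1], and the ordering of minimizers as in Moser [23]. The idea of joining ordered states through strict supersolutions appears in Dancer and Hess [9]. We also use the Weierstrass field formula with leaves that need not be extremals, as in the subcalibration method [10]. Related finite-dimensional converses are the separable Lyapunov functions of Dirr *et al.* [13] and the unrestricted changes of coordinates of Grüne *et al.* [15]. The main new step is Proposition 3.1, which converts a connected set of supersolutions into a single pointwise kernel.

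Section 2 contains the hypotheses, the definitions and three lemmas. Section 3 states the primal–dual pair and proves the main theorems. Section 4 gives applications and counterexamples, and Section 5 concludes.

## 2. Notations and preliminaries

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded connected open set with smooth boundary. Fix $\rho\in C^\infty(\overline\Omega)$ with $\rho>0$ in $\Omega$, and $\rho=0$, $\nabla\rho\ne0$ on $\partial\Omega$. Let $\mathcal X$ be the space of Lipschitz maps $\overline\Omega\to\mathbb R^n$ that vanish on $\partial\Omega$.

Vector inequalities are componentwise, and $\mathbf 1=(1,\dots,1)$. We write $u\ll v$ if $v-u\ge\varepsilon\rho\mathbf 1$ for some $\varepsilon>0$. The sets $[a,b]$ and $(a,b)$ consist of the $u\in\mathcal X$ with $a\le u\le b$ and $a\ll u\ll b$, respectively. The letters $c,C$ denote positive constants that may change from line to line.

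We consider the functional
$$J(u)=\int_\Omega\Big(\sum_{i=1}^nL_i(t,u_i,\nabla u_i)+W(t,u)\Big)dt.$$
Its Euler–Lagrange operator $E$ has the components
$$E_i(u)=-\operatorname{div}\partial_pL_i(t,u_i,\nabla u_i)+\partial_zL_i(t,u_i,\nabla u_i)+W_{z_i}(t,u).$$
A point $u\in\mathcal X$ is *critical* if $J'(u)=0$. It is *nondegenerate* if, in addition, the Dirichlet problem for $E'(u)$ has trivial kernel. A smooth $u\in\mathcal X$ is a *strict supersolution* if $E(u)>0$ on all of $\overline\Omega$, and a *strict subsolution* if $E(u)<0$ there.

The following hypotheses are in force unless stated otherwise.

**(H1)** The functions $L_i(t,z,p)$ and $W(t,z)$ are smooth up to $\partial\Omega$. For $z$ in any bounded set,
$$cI\le\partial_p^2L_i\le CI,\qquad|\partial_z\partial_pL_i|+|\partial_t\partial_pL_i|\le C(1+|p|),\qquad|\partial_zL_i|\le C(1+|p|^2).$$

**(H2)** $W_{z_iz_j}<0$ for $i\ne j$. This condition is void when $n=1$.

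**(H3)** There are strict subsolutions $a_\tau$ and strict supersolutions $b_\tau$, depending continuously in $C^2$ on $\tau\in[0,\infty)$, such that $a_{\tau'}\ll a_\tau\ll b_\tau\ll b_{\tau'}$ for $\tau<\tau'$. The feasible set is
$$\mathcal O=\bigcup_{\tau\ge0}[a_\tau,b_\tau].$$

The set $\mathcal O$ is open in $\mathcal X$. For $u\in\mathcal O$ we put
$$\zeta_i=u_i/\rho,\qquad e_i=\rho+\rho^2|\nabla\zeta_i|^2 .$$
Both functions are bounded, because $\rho\nabla\zeta_i=\nabla u_i-\zeta_i\nabla\rho$. The graph of $\zeta_i$ lies in a compact subset of
$$Z_i=\{(t,\zeta)\in\overline\Omega\times\mathbb R:\ (a_{\tau,i}/\rho)(t)<\zeta<(b_{\tau,i}/\rho)(t)\text{ for some }\tau\}.$$

**Definition 2.1.** A *pointwise field* is a map $\xi:\mathcal O\to\mathcal X$ of the form
$$\xi(u)_i(t)=\rho(t)\,\Xi_i\big(t,u_i(t)/\rho(t)\big),\qquad\Xi_i\in C^\infty(Z_i).$$
A *pointwise change of the unknown* is a pointwise field $T$ whose defining functions $\Theta_i$ satisfy $\partial_\zeta\Theta_i>0$.

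Inside $\Omega$, the value $\xi(u)_i(t)$ is simply a smooth function of $t$ and $u_i(t)$. The factors $\rho$ preserve the boundary condition. A pointwise change $T$ maps $\mathcal O$ bijectively onto the convex set $\bigcup_\tau[Ta_\tau,Tb_\tau]$, and we write $\widetilde J=J\circ T^{-1}$.

**Definition 2.2.** The functional $J$ is *pointwise pseudoinvex* if there is a pointwise field $\eta$ such that, for all $x,u\in\mathcal O$,
$$J'(u)\eta(u)\ge0\quad\Longrightarrow\quad J(x)\ge J(u).$$
It is *pointwise invex* if there is one with $J(x)-J(u)\ge J'(u)\eta(u)$ for all $x,u\in\mathcal O$.

Following [24], $\widetilde J$ is *star-convex* if $0\in T(\mathcal O)$ is a minimizer and $\widetilde J(\theta v)\le\theta\widetilde J(v)+(1-\theta)\widetilde J(0)$ for all $v\in T(\mathcal O)$ and $\theta\in[0,1]$.

**Remark 2.3.** For smooth $u$ we have $J'(u)\eta(u)=\int_\Omega\eta(u)\cdot E(u)\,dt$. Thus pointwise pseudoinvexity is the condition of [11, Definition 2.5(i)], required at every $u$, with a kernel independent of $x$, $\dot x$ and $\dot u$. As in [11], the kernel need not vanish when $x=u$.

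**Example 2.4.** Hypothesis (H3) covers the usual coercive problems and the usual problems for positive solutions.

(i) Let $n=1$ and $E(u)=-\Delta u-f(t,u)$. Suppose that $\limsup_{z\to\infty}f(t,z)/z<\lambda_1$ uniformly in $t$, where $\lambda_1$ is the first Dirichlet eigenvalue. Then $f\le\mu z+C$ for $z\ge0$, with some $\mu<\lambda_1$. Let $\psi\gg0$ solve $(-\Delta-\mu)\psi=1$. For large $\tau_0$ we may take $b_\tau=(\tau+\tau_0)\psi$. If the same condition holds as $z\to-\infty$, we obtain $\mathcal O=\mathcal X$.

(ii) Let $a$ be a smooth critical point, and suppose that $E'(a)$ has an eigenfunction $\phi\gg0$ with negative eigenvalue. Since $E'(a)(\rho^2\mathbf 1)<0$ on $\partial\Omega$, the function $\psi=\phi+\delta\rho^2\mathbf 1$ satisfies $E'(a)\psi<0$ on $\overline\Omega$ for small $\delta>0$. For large $\tau_0$ we may take $a_\tau=a+e^{-\tau-\tau_0}\psi$. An unstable solution can serve as the upper end of $\mathcal O$ in the same way.

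We use the following estimate of Lieberman [19, Theorem 1]. Consider a scalar equation $-\operatorname{div}A(t,u,\nabla u)+A_0(t,u,\nabla u)=0$ with
$$cI\le A_p\le CI,\qquad|A_t|+|A_z|\le C(1+|p|),\qquad|A_0|\le C(1+|p|^2).$$
Its bounded weak solutions with zero boundary values satisfy a $C^{1,\alpha}(\overline\Omega)$ bound. The exponent and the bound depend only on $c$, $C$, $\Omega$ and $\sup|u|$.

We apply this to each component and then use Schauder estimates [14]. It follows that critical points are smooth, and that uniformly bounded sets of them are precompact in every $C^k$. The same holds uniformly along the two homotopies used below.

Write $E_i(u)=-A_i[u]:D^2u_i+c_i[u]$, where the coefficients depend on $(t,u,\nabla u)$. Let $\mathcal Tu$ be the solution $y$ of the linear Dirichlet problems $A_i[u]:D^2y_i=c_i[u]$. Then $\mathcal T$ is completely continuous on $\mathcal X\cap C^{1,1/2}$, and its fixed points are the critical points [14, Chapter 11]. We denote by $\deg(E;a,b)$ the Leray–Schauder degree of $I-\mathcal T$ on the intersection of $(a,b)$ with a sufficiently large ball.

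**Lemma 2.5.**

(i) *If $u\le v$ are smooth elements of $\mathcal X$ and $E(u)<E(v)$ on $\overline\Omega$, then $u\ll v$.*

(ii) *If $u\le v$ are critical points, then $u=v$ or $u\ll v$. Likewise, a smooth $h\in\mathcal X$ with $h\ge0$ and $E'(u)h\ge0$ satisfies $h=0$ or $h\gg0$.*

(iii) *If $a\ll b$ are a strict subsolution and a strict supersolution, then $\deg(E;a,b)=\pm1$.*

(iv) *The critical points in $\mathcal O$ form a nonempty subset of $(a_0,b_0)$, compact in every $C^k$.*

*Proof.* (i) Otherwise some $(v_i-u_i)/\rho$ vanishes at a point $t_0\in\overline\Omega$. There $v_i-u_i$ and its gradient vanish. Its Hessian is nonnegative on a half-space of directions, and hence on all directions. By (H1) and (H2), $E_i(v)(t_0)\le E_i(u)(t_0)$, a contradiction.

(ii) Put $h=v-u$ in the first case. In both cases each $h_i$ satisfies $\mathcal L_ih_i\ge\sum_{j\ne i}c_{ij}h_j\ge0$, with a linear uniformly elliptic operator $\mathcal L_i$ and coefficients $c_{ij}>0$. The strong maximum principle and Hopf's lemma give $h_i=0$ or $h_i\ge\varepsilon\rho$. If one component vanishes identically, the inequality forces all of them to vanish.

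(iii) Let $\mathcal L_0=-\Delta+K\nabla\rho\cdot\nabla+K^2$. Near $\partial\Omega$ we have $\nabla\rho\cdot\nabla(b_i-a_i)\ge c$, so $\mathcal L_0(b-a)>0$ on $\overline\Omega$ for large $K$. Hence $a$ and $b$ are a strict subsolution and a strict supersolution for each operator
$$(1-\theta)E(u)+\theta\mathcal L_0\big(u-\tfrac12(a+b)\big),\qquad0\le\theta\le1.$$
The argument of (i) and the a priori estimates apply to these operators, so the degree does not depend on $\theta$. At $\theta=1$ the problem is affine and $\mathcal L_0$ is injective. The degree is therefore $\pm1$.

(iv) Existence follows from (iii). For a critical point $u\in\mathcal O$, let $\tau$ be minimal with $u\le b_\tau$. By (i), $u\ll b_\tau$, which forces $\tau=0$. Similarly $a_0\ll u$. Compactness follows from the a priori estimates. □

A *foliation* is a family $w_i(t,r)=\rho(t)\omega_i(t,r)$, $i=1,\dots,n$, where $\omega_i\in C^\infty(\overline\Omega\times\mathbb R)$, $\partial_r\omega_i>0$, and each $\omega_i(t,\cdot)$ maps onto $\mathbb R$. For a constant vector $s\in\mathbb R^n$, put $w^s=(w_i(\cdot,s_i))_{i}$. For $u\in\mathcal O$, define $s_i(t)$ and $q_i(t)$ by
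$$u_i=w_i(t,s_i),\qquad q_i=\nabla u_i-\nabla_tw_i(t,s_i)=\partial_rw_i(t,s_i)\nabla s_i .$$
The Weierstrass excess functions are
$$\mathcal E_i(t,r,q)=L_i(t,w_i,\nabla_tw_i+q)-L_i(t,w_i,\nabla_tw_i)-\partial_pL_i(t,w_i,\nabla_tw_i)\cdot q .$$
Every $\beta\in C^\infty(\mathbb R)$ defines a pointwise field $\xi^\beta(u)_i=\beta(s_i)\,\partial_rw_i(t,s_i)$.

**Lemma 2.6.** *There is a smooth function $V(t,s)$ with $V(t,0)=0$ and*
$$V_{s_i}(t,s)=\partial_rw_i(t,s_i)\,E_i(w^s)(t),\tag{1}$$
*such that, for all $u\in\mathcal O$,*
$$J(u)-J(w^0)=\int_\Omega\Big(\sum_i\mathcal E_i(t,s_i,q_i)+V(t,s)\Big)dt,\tag{2}$$
$$J'(u)\xi^\beta(u)=\int_\Omega\sum_i\big(\Gamma_i+\beta(s_i)V_{s_i}(t,s)\big)dt.\tag{3}$$
*Here $\Gamma_i=\beta'(s_i)\,q_i\cdot\partial_q\mathcal E_i+\beta(s_i)R_i$, with $R_i$ independent of $\beta$. For $s_i$ in a bounded set,*
$$0\le\mathcal E_i,\quad\ \mathcal E_i+c|q_i|^2\le q_i\cdot\partial_q\mathcal E_i\le C|q_i|^2,\quad\ |R_i|\le C|q_i|^2,\quad\ ce_i\le\rho+|q_i|^2\le Ce_i.\tag{4}$$

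*Proof.* Let $P_i(t,r)=\int_0^r\partial_pL_i(t,w_i,\nabla_tw_i)\,\partial_rw_i\,dr'$. The vector field $P_i(t,s_i(t))$ is Lipschitz and vanishes on $\partial\Omega$, so its divergence has integral zero. Subtracting these divergences from the integrand of $J$ leaves $\sum_i\mathcal E_i+\widehat V(t,s)$, where
$$\widehat V(t,s)=\sum_i\big[L_i(t,w_i,\nabla_tw_i)-\operatorname{div}_tP_i\big]_{r=s_i}+W(t,w^s).$$
The function $V=\widehat V-\widehat V(\cdot,0)$ satisfies (1) and (2).

Now replace $s_i$ by $s_i+\theta\beta(s_i)$ in (2) and differentiate at $\theta=0$. The derivative of $q_i$ is $(\beta'+\beta\,\partial_r^2\omega_i/\partial_r\omega_i)q_i$. This gives (3) with
$$R_i=\partial_r\mathcal E_i+\frac{\partial_r^2\omega_i}{\partial_r\omega_i}\,q_i\cdot\partial_q\mathcal E_i .$$

The first two estimates in (4) follow from $cI\le\partial_p^2L_i\le CI$. The bound $|\partial_r\mathcal E_i|\le C|q|^2$ follows from Taylor's formula for $|q|\le1$, and from (H1) for $|q|\ge1$. The last estimate follows from $q_i=\rho\,(\nabla\zeta_i-\nabla_t\omega_i(t,s_i))$. □

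The next lemma is needed only when $n\ge2$.

**Lemma 2.7.** *Let $Q$ be a compact interval with $0$ in its interior. Let $Y$ be smooth on $\overline\Omega\times Q^n$, with $Y_{s_is_j}<0$ for $i\ne j$. Suppose that $Y$ and $\nabla_sY$ vanish on the diagonal $\{s=r\mathbf 1\}$. Then, uniformly in $t$:*

(i) *for large $K$, $\sum_i\sinh(Ks_i)Y_{s_i}\ge0$, with equality only on the diagonal;*

(ii) *$s\cdot\nabla_sY\ge Y$ for small $|s|$.*

*Proof.* Differentiating $Y_{s_j}(r\mathbf 1)=0$ shows that the Hessian of $Y$ has zero row sums on the diagonal. Hence $\sum_iY_{s_i}$ vanishes there to second order. With $m=\min_is_i$, $M=\max_is_i$ and $D=M-m$, this gives $|\sum_iY_{s_i}|\le CD^2$.

(i) Put $A(r)=\sum_{s_i>r}Y_{s_i}(s)$. For $m\le r<M$, let $s'_i=\max(s_i,r)$. Since $Y_{s_is_j}\le-c$ for $i\neq j$,
$$Y_{s_i}(s)\ge Y_{s_i}(s')+c(r-m)\ \text{ if }s_i>r,\qquad Y_{s_i}(s')\le-c(M-r)\ \text{ if }s_i\le r.$$
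Therefore $A(r)\ge cD+\sum_iY_{s_i}(s')\ge cD-C(M-r)^2$. For $r<m$ we have $A(r)\ge-CD^2$. Thus $A(M-x)\ge cD\,1_{\{x\le D\}}-CD\min(x,D)$ for $x>0$, and
$$\sum_ie^{K(s_i-M)}Y_{s_i}=\int_0^\infty Ke^{-Kx}A(M-x)\,dx\ge D(1-e^{-KD})\Big(c-\frac CK\Big).$$
The same argument applied to $Y(-s)$ gives $\sum_ie^{-Ks_i}Y_{s_i}\le0$ for large $K$. This proves (i).

(ii) Write $s=r\mathbf 1+y$ with $y\perp\mathbf 1$, and let $H=\nabla_s^2Y(t,0)$. This matrix has zero row sums and negative off-diagonal entries, so $y^THy\ge c|y|^2$. Taylor expansion about $r\mathbf 1$ gives
$$Y=\tfrac12y^THy+O(|s||y|^2),\qquad s\cdot\nabla_sY=y^THy+O(|s||y|^2),$$
and (ii) follows. □

## 3. Dual formulation and its characterization

Earlier work [11, 17, 21] deduces duality from the existence of a kernel. In this section we construct the kernel from duality. The primal problem and its Mond–Weir type dual are

**(P)** Minimize $J(x)$ subject to $x\in\mathcal O$;

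**(D)** Maximize $J(u)$ subject to $E(u)=0$, $u\in\mathcal O$.

*Weak duality* means that $J(x)\ge J(u)$ for all feasible $x$ and $u$. In other words, every critical point in $\mathcal O$ solves (P).

### Parametric formulation

The connection with multiobjective fractional problems is as follows. Let $\mathcal S(x|B)=\max_{y\in B}x\cdot y$, and consider the ratios $\mathcal F^j/\mathcal G^j$, where
$$\mathcal F^j=\int_\Omega\big(f^j+\mathcal S(x|B^j)\big)dt,\qquad\mathcal G^j=\int_\Omega\big(g^j-\mathcal S(x|C^j)\big)dt>0.$$
For weights $\lambda>0$ and a level $\hat n\ge0$,
$$\sum_j\lambda^j(\mathcal F^j-\hat n^j\mathcal G^j)=\int_\Omega\sum_j\lambda^j(f^j-\hat n^jg^j)\,dt+\int_\Omega\mathcal S(x|B)\,dt,\qquad B=\sum_j\lambda^j(B^j+\hat n^jC^j).\tag{5}$$
A minimizer of (5) whose vector of ratios equals $\hat n$ is efficient. The weak duality theorem of [11] assumes pseudoinvexity of (5), with its second state variable frozen and the support function replaced by a linear minorant.

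Theorems 3.3 and 3.4 apply to each such functional that has the form of $J$ and satisfies (H1)–(H3). Theorem 3.5 retains the support function when $B$ is a box, which is automatic for $n=1$. The kernels may depend on $\lambda$, $\hat n$ and the frozen data. Unlike [11], we do not prescribe derivatives on the boundary.

The following proposition does not assume duality. It provides a field along which $J$ grows as fast as desired in the region above all critical points.

**Proposition 3.1.** *Let $v\in\mathcal O$ be a critical point. Let $\bar v\in\mathcal O\cap C^1(\overline\Omega)$ satisfy $u\ll\bar v$ for every critical point $u\in\mathcal O$. Let $h_i\ge0$ be locally bounded Borel functions on $Z_i$. Then there is a pointwise field $\xi\ge0$ with the following properties.*

(i) *The set $\{\Xi_i>0\}$ contains $\{\zeta\ge\bar v_i/\rho\}$ and is contained in $\{\zeta\ge v_i/\rho+\varepsilon\}$ for some $\varepsilon>0$. With each of its points, it contains all points of $Z_i$ above that point.*

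(ii) *For every $u\in\mathcal O$,*
$$J'(u)\xi(u)\ge\sum_i\int_{\{u_i\ge\bar v_i\}}h_i(t,\zeta_i)\,e_i\,dt,$$
*and the inequality is strict unless $\xi(u)\equiv0$.*

Replacing $u$ by $-u$ gives the corresponding statement below the critical points, with $\xi\le0$.

*Proof.* **Step 1: a connected set of strict supersolutions.** Put $b=b_0$ and
$$\mathcal P_\theta(u)=E(u)-\theta\big[E(b)+K(b-u)\big],\qquad0\le\theta\le1.$$
These are Euler–Lagrange operators of functionals satisfying (H1) and (H2), so Lemma 2.5(i) and (iii) apply to them.

We first choose $K>0$ so that $b$ is the only zero of $\mathcal P_1$ in $[v,b]$. Fix $r_0$ with $b-r_0\rho\mathbf 1\ll v$, and let $\varphi=\rho+(1-e^{-N\rho})/N$. The $C^1$ norm of $\varphi$ is bounded independently of $N$. Hence, with $c$ and $C$ independent of $N$,
$$E_i(b-r\varphi\mathbf 1)-E_i(b)\le r\big(C-cNe^{-N\rho}|\nabla\rho|^2\big),\qquad0\le r\le r_0 .$$
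Choose $N$ so that the expression in parentheses is negative on $\partial\Omega$. Then choose $K$ so that it is less than $K\varphi$ on $\overline\Omega$. With this choice, $\mathcal P_1(b-r\varphi\mathbf 1)<0$ for $0<r\le r_0$.

If $u\in[v,b]$ is a zero of $\mathcal P_1$, take the least $r\ge0$ with $b-r\varphi\mathbf 1\le u$. Lemma 2.5(i) excludes $r>0$, so $u=b$.

For $0<\theta<1$ we have $\mathcal P_\theta(v)<0<\mathcal P_\theta(b)$. Thus $\deg(\mathcal P_\theta;v,b)\ne0$, and every zero in $[v,b]$ lies in $(v,b)$. By the Leray–Schauder continuation theorem [18], for each small $\delta>0$ there is a compact connected set of zeros $(\theta,u)\in[\delta,1-\delta]\times(v,b)$ that meets both $\theta=\delta$ and $\theta=1-\delta$. By the a priori estimates, it is also compact and connected in the $C^2$ topology. Its members satisfy $E(u)\ge\theta E(b)>0$, so they are strict supersolutions.

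As $\delta\to0$, compactness shows that the zeros with $\theta=\delta$ approach the set of critical points in $C^2$, and that those with $\theta=1-\delta$ approach $b$. Fix $\delta$ so small that the former are $\ll\bar v$, and that the segments from the latter to $b$ consist of strict supersolutions. Adding one such segment, we obtain a compact connected set of strict supersolutions $\gg v$ in $\mathcal O$. It contains $b_0$ and a function $\ll\bar v$.

**Step 2: a chain.** Call $\varepsilon>0$ a *width* of a strict supersolution $y\in\mathcal O$ if $y+\varepsilon\rho\mathbf 1\in\mathcal O$ and $E(y+\rho s)>0$ on $\overline\Omega$ for all constant $s\in[0,\varepsilon]^n$. A $C^2$-compact set of strict supersolutions in $\mathcal O$ has a common width. If the set is connected, any two of its points are joined by a finite sequence in it with arbitrarily small steps.

Apply this to the set from Step 1, and then to the arcs $\{b_\tau:j\le\tau\le j+1\}$, $j=0,1,\dots$. We obtain strict supersolutions $y^\nu\gg v$ with widths $\varepsilon_\nu$ such that
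$$y^0\ll\bar v,\qquad y^{\nu+1}\ll y^\nu+\varepsilon_\nu\rho\mathbf 1,\tag{6}$$
and $y^\nu=b_{\tau_\nu}$ for large $\nu$, with $\tau_\nu\to\infty$. Define the following subsets of $Z_i$:
$$F_i^0=\{\zeta\ge\bar v_i/\rho\},\qquad F_i^{\nu+1}=\{\zeta\ge y_i^\nu/\rho+\varepsilon_\nu\}.$$

**Step 3: one field for each link.** Fix $\nu$ and use the foliation $w_i=y_i^\nu+r\rho$. Let $\beta(r)=e^{\kappa r-1/r}$ for $r>0$, and $\beta(r)=0$ otherwise. Denote the resulting field by $\xi^\nu$. Since $\beta'\ge\kappa\beta$, (4) shows that for large $\kappa$,
$$\Gamma_i\ge\beta(s_i)|q_i|^2\qquad\text{whenever }s_i\le\varepsilon_\nu .$$
For $s_i\ge\varepsilon_\nu$, the quantity $|\Gamma_i|$ is at most $|q_i|^2$ times a nondecreasing function of $s_i$.

If $s_i>0$, then (H2) gives $E_i(w^s)\ge E_i(w^{s^+})$, where $s^+$ is the positive part of $s$. By (1) and the definition of a width,
$$\sum_i\beta(s_i)V_{s_i}\ge c\rho\sum_i\beta(s_i)\qquad\text{if }\max_js_j\le\varepsilon_\nu .$$
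If $\max_js_j\ge\varepsilon_\nu$, the same inequality holds up to an error bounded by $\rho$ times a nondecreasing function of $\max_js_j$. We assign this error to a component at which the maximum is attained.

For this foliation, $\rho+|q_i|^2$ is comparable to $e_i$ uniformly in $s_i$. Hence (3) yields
$$J'(u)\xi^\nu(u)\ge\sum_i\int_\Omega(2g_i^\nu-k_i^\nu)(t,\zeta_i)\,e_i\,dt.\tag{7}$$
Here $g_i^\nu=c_\nu\beta(\zeta-y_i^\nu/\rho)$ with $c_\nu>0$, and $k_i^\nu\ge0$ is locally bounded and vanishes outside $F_i^{\nu+1}$. By (6), $g_i^\nu>0$ on $F_i^\nu$.

**Step 4: summation.** We choose numbers $M_\nu>0$ inductively so that, for every $i$,
$$H_i^\nu:=h_i1_{F_i^0}+\sum_{\mu<\nu}M_\mu(k_i^\mu-g_i^\mu)\le0\qquad\text{outside }F_i^\nu .\tag{8}$$
This holds for $\nu=0$. Suppose it holds for $\nu$. The set $F_i^\nu\setminus F_i^{\nu+1}$ has compact closure in $F_i^\nu$, so we can choose $M_\nu$ with $M_\nu g_i^\nu\ge H_i^\nu$ on it for all $i$. Since $k_i^\nu=0$ outside $F_i^{\nu+1}$, this gives (8) for $\nu+1$.

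Put $\xi=\sum_\nu M_\nu\xi^\nu$. Every compact subset of $Z_i$ lies below the graph of $y_i^\nu/\rho$ for large $\nu$. The sum is therefore locally finite, and $\xi$ is a pointwise field satisfying (i). For fixed $u$, the graph of $\zeta_i$ misses $F_i^\nu$ for large $\nu$. Thus (7) and (8) give
$$J'(u)\xi(u)\ge\sum_i\int_\Omega\Big(h_i1_{F_i^0}+\sum_\nu M_\nu g_i^\nu\Big)(t,\zeta_i)\,e_i\,dt,$$
which proves (ii). □

Next we describe the solution set under weak duality. We call the data *analytic* if $L_i$ and $W$ extend to real analytic functions on neighbourhoods of their domains.

**Lemma 3.2.** *Assume weak duality. There are $\ell\ge0$, $\delta>0$, a foliation $w$ and a smooth function $\sigma$ on $Q=[-\delta,\ell+\delta]$ such that, for $r\in Q$,*
$$w(\cdot,r)\in\mathcal O,\qquad E(w(\cdot,r))=\sigma(r)\mathbf 1 .$$
*The minimizers are exactly the leaves $w(\cdot,r)$ with $0\le r\le\ell$. Moreover, $\sigma<0$ on $[-\delta,0)$ and $\sigma>0$ on $(\ell,\ell+\delta]$.*

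*If the data are analytic, or some critical point in $\mathcal O$ is nondegenerate, then $\ell=0$ and $\sigma$ vanishes at $0$ to a finite odd order.*

*Proof.* The set $\mathcal M$ of minimizers equals the set of critical points in $\mathcal O$, so it is nonempty and compact. By (H2),
$$J(u\vee v)+J(u\wedge v)\le J(u)+J(v).$$
Hence $u\wedge v\in\mathcal M$ whenever $u,v\in\mathcal M$. Lemma 2.5(ii) now shows that distinct minimizers are comparable under $\ll$. The functional $m(u)=\int_\Omega\sum_iu_i\,dt$ is therefore a homeomorphism of $\mathcal M$ onto a compact set $I\subset\mathbb R$.

Fix $v\in\mathcal M$ and put $\mathcal L=E'(v)$. We claim that a solution $h\in\mathcal X$ of $\mathcal Lh=\gamma\mathbf 1$, with $\gamma\in\mathbb R$, satisfies $h=0$, $h\gg0$ or $h\ll0$. We may assume $\gamma\ge0$. The form $J''(v)$ is nonnegative, and by (H2),
$$J''(v)[h^-,h^-]=J''(v)[h^+,h^-]-\gamma\,m(h^-)\le0 .$$
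Hence $\mathcal Lh^-=0$, and $h^-$ is smooth. By Lemma 2.5(ii), either $h^-\gg0$, or $h\ge0$. In the second case the same lemma applies to $h$. This proves the claim.

Consider the map
$$(u,\sigma)\mapsto\big(E(u)-\sigma\mathbf 1,\ m(u)\big)$$
from $(\mathcal X\cap C^{2,\alpha})\times\mathbb R$ to $C^\alpha\times\mathbb R$. Its derivative at $(v,0)$ is Fredholm of index zero, and it is injective by the claim. By the inverse function theorem, the solutions of $E(u)=\sigma\mathbf 1$ near $(v,0)$ form a curve $(w(\cdot,r),\sigma(r))$, parametrized by $r=m(u)$. Elliptic regularity makes $w$ smooth in $(t,r)$.

At $r=m(v)$ we have $\mathcal L\,\partial_rw=\sigma'\mathbf 1$ and $m(\partial_rw)=1$. Thus $\partial_rw\gg0$ there and for nearby $r$. Near $m(v)$, the function $\sigma$ vanishes exactly on $I$, and
$$\frac d{dr}J(w(\cdot,r))=\sigma(r).$$
Since $v$ is a minimizer, $\sigma>0$ immediately to the right of $m(v)$ whenever a right neighbourhood of $m(v)$ misses $I$. The opposite sign holds on the left.

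Suppose that $I$ has a gap. The curves through its two endpoints provide a strict supersolution $b'$ and a strict subsolution $a'$, with $a_0\ll b'\ll a'\ll b_0$, such that every critical point in $\mathcal O$ lies in $(a_0,b')$ or $(a',b_0)$. Then
$$\deg(E;a_0,b_0)=\deg(E;a_0,b')+\deg(E;a',b_0).$$
This is impossible, since all three numbers are odd. So $I$ is a point or an interval, and the local curves fit together. Shift the parameter so that $I=[0,\ell]$. We extend the curve beyond $Q$ to a foliation by interpolating between $\partial_r\omega_i$ and $1$.

If $v$ is nondegenerate, then $\sigma'=J''(v)[\partial_rw,\partial_rw]>0$ at $v$. Hence $\ell=0$ and the zero is simple. If the data are analytic, the map above is analytic between the Hölder spaces, so $\sigma$ is analytic near $\ell$. It is positive to the right of $\ell$, so this zero is isolated and of finite order. Hence $\ell=0$, and the order is odd because $\sigma$ changes sign. □

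**Theorem 3.3** (Characterization of weak duality)**.** *Under (H1)–(H3), the following statements are equivalent.*

(a) *Weak duality holds for (P) and (D).*

(b) *$J$ is pointwise pseudoinvex on $\mathcal O$.*

(c) *There is a pointwise change of the unknown $T$, with $0\in T(\mathcal O)$, such that $\frac d{d\theta}\widetilde J(\theta v)\big|_{\theta=1}>0$ for every $v\in T(\mathcal O)$ that is not a minimizer.*

*Proof.* Clearly (b) implies (a). Given $T$, let $\xi$ be the field defined by
$$\Xi_i\,\partial_\zeta\Theta_i=\Theta_i .\tag{9}$$
The functions $u_\theta=T^{-1}(\theta v)$ satisfy $\theta\,\partial_\theta u_\theta=\xi(u_\theta)$, so
$$\theta\frac d{d\theta}\widetilde J(\theta v)=J'(u_\theta)\xi(u_\theta).\tag{10}$$
Thus (c) implies (b), with $\eta=-\xi$.

Assume (a), and take the foliation of Lemma 3.2. For $s\in Q^n$, (1) gives
$$V_{s_i}=\partial_rw_i(t,s_i)\Big(\sigma(s_i)+W_{z_i}(t,w^s)-W_{z_i}(t,w^{s_i\mathbf 1})\Big).$$
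The difference of the last two terms is $\rho$ times a smooth function. Consequently,
$$V(t,s)=\rho\sum_i\int_0^{s_i}\sigma(r)\,\partial_r\omega_i(t,r)\,dr+\rho^2Y(t,s),\tag{11}$$
where $Y$ is smooth, and $Y$ and $\nabla_sY$ vanish on the diagonal. For $i\ne j$ we have $Y_{s_is_j}=W_{z_iz_j}\partial_r\omega_i\,\partial_r\omega_j<0$. So Lemma 2.7 applies.

Let $\beta(r)=\sinh(Kr)/K$, so that $\beta'\ge\max(1,K|\beta|)$. Take $K$ so large that Lemma 2.7(i) holds and that, by (4), $\Gamma_i\ge c|q_i|^2$ for $s_i\in Q$. Denote the integrand of (3) by $\mathcal D$.

Since $\beta\sigma\ge0$ on $Q$, (11) shows that $\mathcal D\ge0$ wherever $s\in Q^n$. Equality requires $q=0$ and $s=r\mathbf 1$ with $r\in[0,\ell]$. At the remaining points, (1) and (4) give
$$\mathcal D\ge-\sum_{i:\,s_i\notin Q}k\big(\operatorname{dist}(s_i,Q)\big)\,e_i\tag{12}$$
for some nondecreasing function $k\ge0$. Indeed, the terms $\Gamma_i$ with $s_i\in Q$ are nonnegative. The terms containing $V$ are $O(\rho)$, and we assign them to a component farthest from $Q$.

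Apply Proposition 3.1 with $v=w(\cdot,\ell)$, $\bar v=w(\cdot,\ell+\delta)$ and $h_i=1+k(\operatorname{dist}(s_i,Q))$, regarded as a function on $Z_i$. This gives a field $\xi^+\ge0$. The reflected statement, with $w(\cdot,0)$ and $w(\cdot,-\delta)$, gives a field $\xi^-\le0$. Their sum $\xi=\xi^\beta+\xi^++\xi^-$ satisfies
$$J'(u)\xi(u)\ge\int_{\{s\in Q^n\}}\mathcal D\,dt+\int_{\{s\notin Q^n\}}\rho\,dt\ge0 .$$
If the left side vanishes, then $s\in Q^n$ and $\nabla s=0$ almost everywhere. Since $\Omega$ is connected, $s$ is then a constant $r\mathbf 1$ with $r\in[0,\ell]$, and $u$ is a minimizer.

It remains to solve (9) for this field. The function $\Xi_i$ has the strict sign of $s_i$. Near $s_i=0$, the field coincides with $\xi^\beta$, and there $\Theta_i=\tanh(Ks_i/2)$ solves (9). Away from $s_i=0$, equation (9) is a regular linear differential equation in $\zeta$. The solution therefore extends smoothly to $Z_i$, with $\partial_\zeta\Theta_i>0$. Now (10) gives (c). □

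**Theorem 3.4** (Uniqueness and hidden star-convexity)**.** *Assume (H1)–(H3). Suppose that the data are analytic, or that some critical point in $\mathcal O$ is nondegenerate. Then (a)–(c) are also equivalent to each of the following statements.*

(d) *$J$ has exactly one critical point in $\mathcal O$.*

(e) *$J$ is pointwise invex on $\mathcal O$.*

(f) *$J$ becomes star-convex after a pointwise change of the unknown.*

*Proof.* Lemma 3.2 shows that (a) implies (d). The converse is the case $B=\{0\}$ of Theorem 3.5 below, whose proof does not use the present theorem. Clearly (e) implies (a). Differentiating the star-convexity inequality at $\theta=1$ and using (10) shows that (f) implies (e).

Assume (a), and let $J^*=\min_{\mathcal O}J$. By Lemma 3.2, $\ell=0$ and $\sigma(r)=r^j\sigma_0(r)$, with $j$ odd and $\sigma_0(0)>0$. Take $\beta(r)=r$. By (2) and (3), the quantity $J'(u)\xi^\beta(u)-(J(u)-J^*)$ is the integral of
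$$\mathcal D=\sum_i\big(q_i\cdot\partial_q\mathcal E_i-\mathcal E_i+s_iR_i\big)+\big(s\cdot\nabla_sV-V\big).$$

We decrease $\delta$ as needed. By (4), the $i$th term of the sum is at least $(c-C\delta)|q_i|^2\ge0$ when $|s_i|\le\delta$. Moreover,
$$\partial_r(\sigma\,\partial_r\omega_i)=r^{j-1}\big(j\sigma_0\,\partial_r\omega_i+O(r)\big)\ge0\qquad\text{on }Q.$$
Thus the first part of (11) is convex in $s$ and vanishes at $0$. Together with Lemma 2.7(ii), this gives $s\cdot\nabla_sV\ge V$ on $Q^n$.

Hence $\mathcal D\ge0$ wherever $s\in Q^n$, and an estimate of the form (12) holds elsewhere. Adding fields $\xi^\pm$ as in the previous proof, we obtain a pointwise field $\xi$ with
$$J'(u)\xi(u)\ge J(u)-J^*\qquad\text{for all }u\in\mathcal O.\tag{13}$$
Solve (9) as before, now starting from $\Theta_i=s_i$ near $s_i=0$. Then $\widetilde J(0)=J^*$. By (10) and (13), the quotient $(\widetilde J(\theta v)-J^*)/\theta$ is nondecreasing on $(0,1]$. This is (f). □

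We now include a support function. Let $B=\prod_i[\gamma_i^-,\gamma_i^+]$ and
$$J_B(u)=J(u)+\int_\Omega\mathcal S(u|B)\,dt.$$
A *selection at $u$* is a measurable function $\mu$ with $\mu(t)\in\partial\mathcal S(u(t)|B)$ almost everywhere. We call $u$ *stationary* if, for some selection $\mu$, we have $J'(u)h+\int_\Omega\mu\cdot h\,dt=0$ for all $h\in\mathcal X$.

**Theorem 3.5** (Converse theorem with support functions)**.** *Assume (H1), (H2), and (H3) with its differential inequalities replaced by*
$$E(a_\tau)+\gamma^+<0<E(b_\tau)+\gamma^-\qquad\text{on }\overline\Omega .$$
*Then $\bar u\in\mathcal O$ is the unique stationary point of $J_B$ in $\mathcal O$ if and only if there is a pointwise field $\xi$ such that*
$$J'(u)\xi(u)+\int_\Omega\mu\cdot\xi(u)\,dt>0\tag{14}$$
*for all $u\in\mathcal O\setminus\{\bar u\}$ and all selections $\mu$ at $u$. In that case $\bar u$ minimizes $J_B$ on $\mathcal O$.*

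*Proof.* Choose smooth nondecreasing functions $\gamma_i^\varepsilon$ that equal $\gamma_i^-$ on $(-\infty,0]$ and $\gamma_i^+$ on $[\varepsilon,\infty)$. Add their primitives to $L_i$, and call the resulting functional $J_\varepsilon$. It satisfies (H1)–(H3).

The critical points of $J_\varepsilon$ in $\mathcal O$ exist, lie in $[a_0,b_0]$, and are bounded in $C^{1,\alpha}$ uniformly in $\varepsilon$. As $\varepsilon\to0$, every sequence $u^\varepsilon$ of them has a subsequence converging in $C^1$, along which $\gamma^\varepsilon(u^\varepsilon)$ converges weakly$^*$ to a selection at the limit. The limit is stationary. In particular, stationary points exist. Since (14) excludes every $u\ne\bar u$, the condition is sufficient.

Conversely, let $\bar u$ be the unique stationary point. Then $\bar u\in C^1(\overline\Omega)$, and all critical points of $J_\varepsilon$ tend to $\bar u$ in $C^1$. For each large integer $j$, choose $\varepsilon$ so that they are all $\ll\bar v:=\bar u+\rho\mathbf 1/j$. Apply Proposition 3.1 to $J_\varepsilon$ with $h_i=1$, and call the field $\xi^j$.

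Every selection $\mu$ at $u$ satisfies $\mu\ge\gamma^\varepsilon(u)$. Since $\xi^j\ge0$,
$$J'(u)\xi^j(u)+\int_\Omega\mu\cdot\xi^j(u)\,dt\ge J_\varepsilon'(u)\xi^j(u)\ge0,$$
and the last inequality is strict unless $\xi^j(u)\equiv0$. Taking $u=\bar u$ shows that $\xi^j(\bar u)\equiv0$. By Proposition 3.1(i), $\Xi_i^j$ therefore vanishes for $\zeta\le\bar u_i/\rho$, and it is positive for $\zeta\ge\bar u_i/\rho+1/j$.

Construct the reflected fields below $\bar u$ in the same way. Sum all these fields with positive coefficients so small that the series converge in $C^\infty(Z_i)$. The sum $\xi$ satisfies (14), and $\Xi_i$ has the strict sign of $\zeta-\bar u_i/\rho$.

Finally, start the flow $\partial_\theta u=-\xi(u)$ at any point of $\mathcal O$. It remains in some $[a_\tau,b_\tau]$ and converges pointwise to $\bar u$. By (14), $J_B$ is nonincreasing along the flow, so the flow is bounded in $H^1$ by (H1). Weak lower semicontinuity shows that $J_B(\bar u)$ does not exceed the initial value. □

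**Remark 3.6.** Suppose that $J$ is higher-order pseudoinvex in the sense of [11] at every critical point, with any kernel. Suppose also that the higher-order function $\mathfrak H$ and its $p$-gradient vanish at $p=0$. Setting $p=0$ gives (a), and hence (b). Under (H1)–(H3), therefore, normalized higher-order terms and kernels involving derivatives or entire curves cover no more functionals than pointwise fields do. The function $\mathfrak H=u-2$ in [11, Example 2.7] does not have this normalization.

The weak duality theorem of [11] also requires $\eta+u\ge0$. If $\mathcal O\subset\{u\gg0\}$, the kernel of Theorem 3.3 satisfies this on each set $\{u\in\mathcal O:u\le b_\tau\}$ after multiplication by a small positive constant. Indeed, $\Xi_i\le0$ below the leaf $w(\cdot,0)\gg0$, and $\Xi_i$ is bounded between that leaf and $b_\tau$.

## 4. Applications and examples

### Positive solutions

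The first application is a converse to the hidden convexity method for equations of the type studied in [6, 12].

**Corollary 4.1.** *Let $f(t,z)$ be real analytic near $\overline\Omega\times\mathbb R$, with $f(t,0)=0$. Suppose that $-\Delta-f_z(t,0)$ has a negative first Dirichlet eigenvalue, and that $\limsup_{z\to\infty}f(t,z)/z<\lambda_1$ uniformly in $t$. Then the problem*
$$-\Delta u=f(t,u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega$$
*has exactly one positive classical solution if and only if its energy becomes star-convex on $\{u\gg0\}$ after a pointwise change of the unknown.*

*Proof.* Example 2.4 gives (H3) with $\mathcal O=\{u\gg0\}$. By Hopf's lemma, this set contains every positive solution. Apply Theorem 3.4. □

When $f(t,z)/z$ is strictly decreasing, one may take $T(u)=(u^2-\bar u^2)/\rho$, where $\bar u$ is the solution. Up to an affine map, this is the classical substitution. Corollary 4.1 requires no such monotonicity.

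### Dual bounds and gradient flows

Assume the equivalent conditions of Theorem 3.4, and let $\xi$ be the field constructed in (13). Then
$$\min_{x\in\mathcal O}J(x)=\max_{u\in\mathcal O}\big\{J(u)-J'(u)\xi(u)\big\}.$$
Thus every trial function gives a lower bound, whether or not it solves the Euler–Lagrange equation.

The same field gives a Lyapunov functional without derivatives. Let $\bar u$ be the minimizer, and put
$$H(u)=\sum_i\int_\Omega\int_{\bar u_i(t)}^{u_i(t)}\rho\,\Xi_i(t,z/\rho)\,dz\,dt\ge0 .$$
Along a classical solution of $\partial_\theta u=-E(u)$ in $\mathcal O$, (13) gives $dH/d\theta\le-(J-J^*)$. Since $J$ is nonincreasing along the solution,
$$J(u(\theta))-J^*\le H(u(0))/\theta .$$

### Limits of the theorems

**Example 4.2** (Star-convexity cannot be replaced by convexity)**.** Let $\Omega=(0,1)$, $n=1$ and $J(u)=\int_0^1\big(\frac12\dot u^2+F(t,u)\big)dt$, where $F(t,0)=0$ and
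$$F_z=z\exp\big(-N\arctan(z-\cosh t)\big),\qquad N>1+4\pi^2 .$$
The data are analytic, and (H3) holds with $\mathcal O=\mathcal X$. Since $zF_z\ge0$, the only critical point is $0$.

Take $u\in\mathcal X$ equal to $\cosh t$ on $[\frac14,\frac34]$. On this interval $E(u)=0$ and $F_{zz}\le1-N$. Hence $J''(u)[h,h]<0$ for some $h$ supported in its interior. Let $T$ be any pointwise change of the unknown. Because $E(u)$ vanishes on the support of $h$, the second derivative of $\widetilde J$ at $T(u)$ in the direction $T'(u)h$ equals $J''(u)[h,h]$. So $\widetilde J$ is not convex.

The last two examples share a construction, valid for every $d\ge1$. Take for $\rho$ the first Dirichlet eigenfunction. Let $\chi\ge0$ be smooth, supported in a closed ball inside $\Omega$, with $\int\chi\,dt=1$. Let $U\in C^\infty(\mathbb R^n)$ have $0$ as its only critical point, with $U(0)=0$ and $\nabla U(y)=y$ for large $|y|$. Put
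$$J(u)=\int_\Omega\Big(\tfrac12|\nabla u|^2-\tfrac{\lambda_1}2|u|^2+\varepsilon\chi\,U(u/\rho)\Big)dt=\int_\Omega\Big(\tfrac12\rho^2|\nabla\zeta|^2+\varepsilon\chi\,U(\zeta)\Big)dt.\tag{15}$$
Hypothesis (H1) holds. So does (H3), with $\mathcal O=\mathcal X$: use large multiples of $\pm\psi\mathbf 1$, where $(-\Delta-\lambda_1+\varepsilon\chi/\rho^2)\psi=1$.

At a critical point, test the equation with $\rho(\zeta-\bar\zeta)$, where $\bar\zeta=\int\chi\zeta\,dt$. The Poincaré inequality on the ball gives
$$\int\rho^2|\nabla\zeta|^2dt\le\varepsilon\|D^2U\|_\infty\int\chi|\zeta-\bar\zeta|^2dt\le C\varepsilon\int\rho^2|\nabla\zeta|^2dt .$$
Fix $\varepsilon>0$ with $C\varepsilon<1$. Then $\zeta$ is constant, and hence zero. So $0$ is the only critical point, and it is the strict global minimizer. For constant $y$,
$$J(\rho y)=\varepsilon U(y),\qquad E(\rho y)=\varepsilon\chi\rho^{-1}\nabla U(y).\tag{16}$$

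**Example 4.3** (The additional hypothesis of Theorem 3.4 cannot be omitted)**.** Let $n=1$, and take $U$ even, with
$$U'(y)=e^{-1/y}\big(\sin^2(1/y)+e^{-1/y}\big)\qquad\text{for small }y>0 .$$
By Theorem 3.3, the functional (15) is pointwise pseudoinvex. By (16), invexity with a locally bounded pointwise kernel would imply $U\le CU'$ for small $y>0$. However, at $y=1/(\pi j)$ we have $U'=e^{-2\pi j}$ and $U\ge cj^{-2}e^{-\pi j}$. So $J$ is not pointwise invex. For unrestricted kernels the two notions coincide [4].

**Example 4.4** (Hypothesis (H2) cannot be omitted)**.** Let $n=2$ and $y_0\ne0$. Choose a diffeomorphism $\Psi$ of $\mathbb R^2$ that is the identity outside a small disc about $y_0$ and is the rotation by $\pi$ about $y_0$ near that point. Put $U=\frac12|\Psi|^2$. Then $\nabla U(y_0)=-y_0$, and the unique critical point of (15) is nondegenerate.

We show that $J$ is not pseudoinvex for any $C^1$ kernel $\eta(t,x,z)$, even one that mixes the components. Otherwise $\xi(t,z)=-\eta(t,0,z)$ would satisfy
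$$\int_\Omega\xi(t,u)\cdot E(u)\,dt>0\tag{17}$$
for every smooth $u\in\mathcal X\setminus\{0\}$ for which $E(u)$ has compact support.

Suppose that $e\cdot\xi_z(t_0,z_0)e<0$ for some $t_0\in\Omega$ and $z_0,e\in\mathbb R^2$. Take
$$u=\rho z_0/\rho(t_0)+\vartheta(t)\sin(Nt_1)\,e,$$
where $\vartheta$ is a bump function of small height and small support about $t_0$. After integration by parts, the left side of (17) is at most $-cN^2+CN$ for large $N$, a contradiction. Hence $\xi(t,\cdot)$ is monotone, and so is
$$\bar\xi(y)=\int_\Omega\chi\rho^{-1}\xi(t,\rho y)\,dt .$$

By (16) and (17), $\bar\xi(y)\cdot\nabla U(y)>0$ for $y\ne0$. Since $\nabla U(y)=y$ near $0$, continuity gives $\bar\xi(0)=0$. Monotonicity then gives $\bar\xi(y_0)\cdot y_0\ge0$, which contradicts $\nabla U(y_0)=-y_0$.

## 5. Conclusion

For scalar and strictly cooperative problems satisfying (H1)–(H3), pseudoinvexity with a pointwise kernel is necessary as well as sufficient for weak duality, in every dimension. With analytic data or a nondegenerate critical point, weak duality, uniqueness, pointwise invexity and hidden star-convexity are equivalent. Uniqueness is also characterized by a pointwise kernel when the support function of a box is added.

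For multiobjective fractional problems, these results apply to each weighted parametric functional separately. They do not provide one kernel for all weights, or a kernel for the ratios themselves. Noncoercive problems that fail (H3) also remain outside their scope.

## References

[1] H. Amann, Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces. *SIAM Rev.* **18** (1976) 620–709.

[2] M. Arana-Jiménez, R. Osuna-Gómez, G. Ruiz-Garzón and M. Rojas-Medar, On variational problems: characterization of solutions and duality. *J. Math. Anal. Appl.* **311** (2005) 1–12.

[3] R. Benguria, H. Brezis and E.H. Lieb, The Thomas–Fermi–von Weizsäcker theory of atoms and molecules. *Commun. Math. Phys.* **79** (1981) 167–180.

[4] A. Ben-Israel and B. Mond, What is invexity? *J. Aust. Math. Soc. Ser. B* **28** (1986) 1–9.

[5] D. Bonheure, J. Földes, E. Moreira dos Santos, A. Saldaña and H. Tavares, Paths to uniqueness of critical points and applications to partial differential equations. *Trans. Amer. Math. Soc.* **370** (2018) 7081–7127.

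[6] H. Brezis and L. Oswald, Remarks on sublinear elliptic equations. *Nonlinear Anal.* **10** (1986) 55–64.

[7] B.D. Craven, Invex functions and constrained local minima. *Bull. Aust. Math. Soc.* **24** (1981) 357–366.

[8] B.D. Craven and B.M. Glover, Invex functions and duality. *J. Aust. Math. Soc. Ser. A* **39** (1985) 1–20.

[9] E.N. Dancer and P. Hess, Stability of fixed points for order-preserving discrete-time dynamical systems. *J. Reine Angew. Math.* **419** (1991) 125–139.

[10] G. De Philippis and E. Paolini, A short proof of the minimality of Simons cone. *Rend. Semin. Mat. Univ. Padova* **121** (2009) 233–241.

[11] V. Dhingra, N. Kailey, I. Ahmad and S. Sethi, Higher-order duality results for multiobjective fractional variational problems involving support functions and its application. *RAIRO-Oper. Res.* **59** (2025) 3403–3421.

[12] J.I. Díaz and J.E. Saá, Existence et unicité de solutions positives pour certaines équations elliptiques quasilinéaires. *C. R. Acad. Sci. Paris Sér. I* **305** (1987) 521–524.

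[13] G. Dirr, H. Ito, A. Rantzer and B.S. Rüffer, Separable Lyapunov functions for monotone systems: constructions and limitations. *Discrete Contin. Dyn. Syst. Ser. B* **20** (2015) 2497–2526.

[14] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd edition. Springer, Berlin (1983).

[15] L. Grüne, E.D. Sontag and F.R. Wirth, Asymptotic stability equals exponential stability, and ISS equals finite energy gain – if you twist your eyes. *Syst. Control Lett.* **38** (1999) 127–134.

[16] M.A. Hanson, On sufficiency of the Kuhn–Tucker conditions. *J. Math. Anal. Appl.* **80** (1981) 545–550.

[17] D.S. Kim and G.M. Lee, Symmetric duality with pseudo-invexity in variational problems. *Optimization* **28** (1993) 9–16.

[18] J. Leray and J. Schauder, Topologie et équations fonctionnelles. *Ann. Sci. Éc. Norm. Supér.* **51** (1934) 45–78.

[19] G.M. Lieberman, Boundary regularity for solutions of degenerate elliptic equations. *Nonlinear Anal.* **12** (1988) 1203–1219.

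[20] A. McNabb, Strong comparison theorems for elliptic equations of second order. *J. Math. Mech.* **10** (1961) 431–440.

[21] B. Mond, S. Chandra and I. Husain, Duality for variational problems with invexity. *J. Math. Anal. Appl.* **134** (1988) 322–328.

[22] B. Mond and M.A. Hanson, Duality for variational problems. *J. Math. Anal. Appl.* **18** (1967) 355–364.

[23] J. Moser, Minimal solutions of variational problems on a torus. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **3** (1986) 229–272.

[24] Yu. Nesterov and B.T. Polyak, Cubic regularization of Newton method and its global performance. *Math. Program.* **108** (2006) 177–205.

[25] W. Reichel, *Uniqueness Theorems for Variational Problems by the Method of Transformation Groups*. Vol. 1841 of *Lecture Notes in Mathematics*. Springer, Berlin (2004).
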